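# THE CRITICAL GAIN RATIO FOR SINGLE TIME-SCALE QUANTILE-BOOSTED STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile-boosted stochastic approximation updates a decision parameter and a growing set of quantile trackers with proportional gains. We determine how large the gain ratio must be for a recursion of this kind that minimizes a steady-state distortion risk measure of a black-box system with a vector parameter. We assume a spectrum of bounded variation, a known mixing rate, a continuous output law depending smoothly on the parameter, and quantiles that are Λ-Lipschitz in the parameter. The critical ratio is Λ² times the downward variation of the spectrum. Above it, the iterates converge almost surely to the stationary set, with logarithmically many trackers and no density bounds. Below it, convergence fails with positive probability on a strongly convex scalar problem. Thus every ratio works on this class exactly when the risk measure is coherent. For bounded densities, a self-tuning ratio stays bounded and gives convergence without knowledge of Λ. We also prove convergence rates.

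## 1 INTRODUCTION

Stochastic approximation (SA) minimizes a performance measure $J(\theta)$ through a recursion $\theta_{k+1}=\theta_k-\varepsilon_kD_k$, where $\varepsilon_k$ is a gain and $D_k$ is a noisy gradient; see Kushner and Yin (2003). For a black-box system, $D_k$ is built from outputs $Y_k$ observed at a small distance $\Delta_k$ from $\theta_k$. A distortion risk measure (DRM) averages the output quantiles with a weight function $\sigma$, called the spectrum. Its gradient depends on these quantiles, which can be learned by trackers

$$q^\alpha_{k+1}=q^\alpha_k+b\,\varepsilon_k\big(\alpha-\mathbf 1\{Y_k\le q_k^\alpha\}\big).$$

The scheme has a *single time-scale* if the gain ratio $b$ stays bounded. The trackers then lag behind the parameter, and the coupled recursion need not be stable.

Jiang, Heidergott, and Peng (2025), abbreviated JHP, proposed a single time-scale scheme whose number $M(k)$ of trackers grows during the run. Their Theorem 4 asserts almost sure (a.s.) convergence to a stationary point for a scalar parameter and the steady-state mean of a bounded output. It takes $\varepsilon_k=1/(k+1)$, $\Delta_k=k^{-p}$, and $M(k)=\lceil k^{p'}\rceil$ with $p'>p>0$. Vector parameters and DRMs are left open there.

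The closest results for such objectives separate the time-scales. Hu et al. (2023) treat a single quantile. Jiang, Heidergott, Hu, and Peng (2025) treat DRMs using score functions, a fixed grid of levels, and a density lower bound. Cao et al. (2026) give a two time-scale black-box method for piecewise polynomial distortions and independent outputs with a positive density. Under strong convexity, their root mean square error bound approaches $k^{-1/4}$.

In this paper, we show that separation is unnecessary for spectra of bounded variation, and we identify the ratio that is needed. Under the mixing and smoothness assumptions of Section 2, and with $\Lambda$-Lipschitz quantiles, the critical value is

$$b^*=\Lambda^2\times(\text{downward variation of }\sigma).$$

- For $b>b^*$, the iterates converge a.s. to the stationary set in any dimension (Theorem 1). Outputs may be unbounded. The condition $p'>p$ disappears, and $M(k)=\lceil\log(k+2)\rceil$ suffices.
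- For every such spectrum and every $0<b<b^*$, there is a system on which convergence fails with positive probability (Theorem 4).
- For bounded densities, a suitable ratio can be learned during the run, and it has a finite limit (Theorem 2).
- For $b>b^*$, strong convexity, third-order smoothness and a density lower bound give root mean square error $O(k^{-1/3})$ with suitable gains (Theorem 3). This improves the exponent of Cao et al. (2026), although their class includes Value-at-Risk and ours does not.

Our setting departs from Theorem 4 of JHP in three ways. First, we hold each parameter for a time determined by a mixing rate, as in L'Ecuyer and Glynn (1994). Proposition 1 shows that the qualitative ergodicity assumed by JHP is insufficient for any method that observes the running system with vanishing perturbations. Second, we need the usual restriction $p<1/2$. Third, our gradient estimate uses one set of trackers and a perturbed observation, in the spirit of their Section 3.2. For the mean it reduces to the one-measurement estimate of Spall (1997) and Flaxman et al. (2005), so the new convergence results concern nonconstant spectra.

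The analysis starts from the formula of Rockafellar and Uryasev (2000), used for joint SA of a decision and a quantile by Bardou et al. (2016). A nonmonotone spectrum turns this into gradient descent-ascent. For strongly concave inner problems, sufficient gain ratios (Lin et al. 2020) and tight local results (Li et al. 2022) are known. We borrow a potential of the form "objective plus inner gap" (Yang et al. 2020) and the Moreau envelope argument of Davis and Drusvyatskiy (2019). The additional ingredient is inequality (4), which replaces strong concavity and yields an exact global constant. Section 2 proves this inequality, Section 3 analyzes the algorithms, and Section 4 gives the counterexamples.

## 2 QUANTILE TRACKING FOR STEADY-STATE RISK MEASURES

### 2.1 Limiting Distribution and Tracking Gap

Let $\Theta\subset\mathbb R^d$ be compact and convex. Let $\Theta^+$ be a bounded open convex set containing all points within distance $\Delta_0$ of $\Theta$. The system is a Markov chain $\{\xi_t\}$ whose kernel depends on a parameter in $\Theta^+$, which may change between transitions. Only the output $h(\xi_t)$ is observed, and the chain is never restarted. Let $F_{n,\theta,x}$ be the cumulative distribution function (CDF) of the output after $n$ transitions from $x$ at a fixed $\theta$.

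**Assumption 1** There are CDFs $F_\theta$, a function $V\ge0$, and a sequence $\rho_n\to0$ such that, for all $n\ge1$, $\theta\in\Theta^+$ and $x$,

$$\sup_y|F_{n,\theta,x}(y)-F_\theta(y)|+\int|F_{n,\theta,x}(y)-F_\theta(y)|\,dy\le\rho_nV(x).$$

Moreover, $\sup_t\mathbb E[V(\xi_t)^2+h(\xi_t)^2]<\infty$ for every nonanticipating choice of parameters.

Write $Q_\theta(\alpha)=\inf\{y:F_\theta(y)\ge\alpha\}$, and let $\mathbb E_\theta$ denote expectation when $Y\sim F_\theta$. We minimize over $\Theta$

$$J(\theta)=\ell(\theta)+\int_0^1Q_\theta(\alpha)\sigma(\alpha)\,d\alpha,\qquad \sigma(\alpha)=\sigma_0+\mu((0,\alpha]).\tag{1}$$

Here $\ell$ is a known operating cost, $\sigma\ge0$ integrates to one, and $\mu$ is a finite signed measure on $(0,1)$ with Jordan decomposition $\mu^+-\mu^-$. The downward variation of $\sigma$ is $\mu^-(0,1)$. The mean corresponds to $\mu=0$, and the DRM is coherent exactly when $\mu^-=0$ (Acerbi 2002).

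With $\Pi$ denoting projection, a point is *stationary* if the residual $r(\theta)=|\theta-\Pi_\Theta(\theta-\nabla J(\theta))|$ vanishes. Put $S(\theta,y)=\mathbb E_\theta[(Y-y)^+]$.

**Assumption 2** The functions $\ell$ and $\mathbb E_\theta[Y]$ are finite and have Lipschitz gradients on $\Theta^+$.

**Assumption 3** If $\mu\ne0$, the following hold on $\Theta^+$.

(i) Each $F_\theta$ is continuous. There is $L$ such that, for every $y$, the functions $F_\theta(y)$ and $\nabla_\theta S(\theta,y)$ are $L$-Lipschitz in $\theta$, and $|\nabla_\theta S|\le L$.

(ii) There is $\Lambda\in L^2(|\mu|)$ such that, for $|\mu|$-a.e. $\alpha$ and all $\alpha'\in[0,1]$, the function $\int_\alpha^{\alpha'}Q_\theta(z)\,dz$ is $\Lambda(\alpha)|\alpha'-\alpha|$-Lipschitz in $\theta$.

Part (ii) holds with a constant $\Lambda$ if all quantiles are $\Lambda$-Lipschitz in $\theta$. Dependence on $\alpha$ accommodates the exponential sojourn time of an M/M/1 queue, where $\Lambda(\alpha)$ is a multiple of $1-\log(1-\alpha)$. In general we define

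$$b^*=\int\Lambda(\alpha)^2\,\mu^-(d\alpha).\tag{2}$$

For Conditional Value-at-Risk, $b^*=0$. For the trimmed mean between levels $\alpha_1<\alpha_2<1$ and constant $\Lambda$, we get $b^*=\Lambda^2/(\alpha_2-\alpha_1)$.

Let $K_\alpha(\theta)=\int_\alpha^1Q_\theta(z)\,dz$. We measure the error of a tracker with value $y$ by the gap

$$G_\alpha(\theta,y)=(1-\alpha)y+S(\theta,y)-K_\alpha(\theta)=\int_{Q_\theta(\alpha)}^y(F_\theta(z)-\alpha)\,dz\ge0.\tag{3}$$

The two expressions agree because they have the same $y$-derivative and vanish at $Q_\theta(\alpha)$.

We regard a set of trackers as a function $q$ in $\mathcal H=L^2(|\mu|)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Its total gap is $G(\theta,q)=\int G_\alpha(\theta,q(\alpha))\,|\mu|(d\alpha)$. When $\mu=0$, all tracker terms below vanish.

**Lemma 1** Under Assumptions 2 and 3, for $|\mu|$-a.e. $\alpha$ and all $y$, the function $G_\alpha(\cdot,y)$ has a gradient bounded by $2L$, and

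$$|\nabla_\theta G_\alpha(\theta,y)|\le\Lambda(\alpha)\,|F_\theta(y)-\alpha|.\tag{4}$$

Moreover, $\nabla J$ is Lipschitz, and the following map is bounded and Lipschitz on $\Theta^+\times\mathcal H$:

$$\begin{aligned}H(\theta,q)&:=\nabla\ell(\theta)+\sigma_0\nabla\mathbb E_\theta[Y]+\int\nabla_\theta S(\theta,q(\alpha))\,\mu(d\alpha)\\&=\nabla J(\theta)+\int\nabla_\theta G_\alpha(\theta,q(\alpha))\,\mu(d\alpha).\end{aligned}\tag{5}$$

*Proof.* Letting $\alpha'\uparrow\alpha$ in Assumption 3(ii) shows that $Q_\theta(\alpha)$ is $\Lambda(\alpha)$-Lipschitz. Fix $\theta$ and put $y_0=Q_\theta(\alpha)$, so that $F_\theta(y_0)=\alpha$. By (3),

$$0\le G_\alpha(\theta',y_0)\le|y_0-Q_{\theta'}(\alpha)|\,|F_{\theta'}(y_0)-\alpha|\le L\Lambda(\alpha)|\theta'-\theta|^2.$$

Hence $K_\alpha$ is differentiable at $\theta$, with gradient $\nabla_\theta S(\theta,y_0)$.

The difference $S(\theta,y)-S(\theta,y')=\int_y^{y'}(1-F_\theta(z))\,dz$ is $L|y-y'|$-Lipschitz in $\theta$, so $\nabla_\theta S$ is also $L$-Lipschitz in $y$. Thus $\nabla K_\alpha$ is bounded by $L$ and is $L(1+\Lambda(\alpha))$-Lipschitz. By Fubini's theorem, $J=\ell+\sigma_0\mathbb E_\theta[Y]+\int K_\alpha\,d\mu$. Dominated convergence now gives the claims about $J$ and $H$.

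To prove (4), fix $\theta$ and $y$, and put $\alpha'=F_\theta(y)$. We have $S(\theta',y)\ge\int_{\alpha'}^1(Q_{\theta'}(z)-y)\,dz$, with equality at $\theta'=\theta$. Therefore

$$G_\alpha(\theta',y)\ge\int_\alpha^{\alpha'}(y-Q_{\theta'}(z))\,dz,$$

again with equality at $\theta'=\theta$. The right side is $\Lambda(\alpha)|\alpha'-\alpha|$-Lipschitz in $\theta'$. So the derivative of the left side at $\theta$ in every unit direction is at least $-\Lambda(\alpha)|\alpha'-\alpha|$, which is (4). □

### 2.2 Tracking with a Growing Number of Levels

At iteration $k$, the interval $(0,1)$ is divided into $M(k)$ cells, where $M(k)$ is deterministic and nondecreasing. The cells arise by repeatedly bisecting a longest cell. Each cell has one tracker, whose level is the midpoint of the cell. When a cell is bisected, both halves inherit its tracker value.

Let $q_k(\alpha)$ and $a_k(\alpha)$ be the tracker value and the level of the cell containing $\alpha$, and let $\iota(\alpha)=\alpha$. Then $|a_k-\iota|\le1/M(k)$, and refinement leaves the function $q_k$ unchanged.

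Let $\mathcal F_k$ be the history before iteration $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. We draw $U_k$ uniformly on the unit sphere, independently of $\mathcal F_k$. We run the system for $n_k$ transitions at $\theta_k+\Delta_kU_k$, where $0<\Delta_k\le\Delta_0$, and record the last output $Y_k$.

Throughout, the holding times are deterministic and satisfy $\rho_{n_k}=O(\Delta_k^3)$. For independent outputs, $n_k=1$. For geometric $\rho_n$ and polynomial $\Delta_k$, the choice $n_k=\lceil\log^2(k+2)\rceil$ works without knowledge of any constants.

Let $I$ be a closed interval containing $Q_\theta(\alpha)$ for all $\theta\in\Theta$ and $|\mu|$-a.e. $\alpha$. One may always take $I=\mathbb R$. Starting from fixed values in $I$, the trackers follow

$$q_{k+1}=\Pi_I(q_k-b_k\varepsilon_kR_k),\qquad R_k=\mathbf 1\{Y_k\le q_k\}-a_k,\tag{6}$$

with an $\mathcal F_k$-measurable gain ratio $b_k>0$. They need not be ordered.

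## 3 OPTIMIZATION ALGORITHMS

We first analyze a fixed gain ratio, then a self-tuning one, and finally derive rates.

### 3.1 Black-Box Algorithm with a Fixed Gain Ratio

Define

$$\psi(y,q)=\sigma_0y+\int\big[(y-q(\alpha))^+-(-q(\alpha))^+\big]\,\mu(d\alpha),$$

which for $q=q_k$ is a sum over the $M(k)$ cells. Starting from a fixed $\theta_0\in\Theta$, the parameter is updated with the observation used in (6):

$$\theta_{k+1}=\Pi_\Theta(\theta_k-\varepsilon_kD_k),\qquad D_k=\nabla\ell(\theta_k)+\frac d{\Delta_k}\psi(Y_k,q_k)U_k.\tag{7}$$

Below, $c$ and $C$ are positive constants that may change between lines. Let $V_k$ be the value of $V$ at the start of iteration $k$, and put $\bar R_k=F_{\theta_k}(q_k)-a_k$. Under Assumptions 1–3 we have, with $\nu=1$,

$$|\mathbb E_kD_k-H(\theta_k,q_k)|+\|\mathbb E_kR_k-\bar R_k\|\le C(\Delta_k^\nu+\Delta_k^2V_k),\qquad\mathbb E|D_k|^2\le C\Delta_k^{-2}.\tag{8}$$

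Indeed, $\psi(\cdot,q)$ vanishes at zero and is Lipschitz uniformly in $q$, which gives the second bound. Replacing the conditional law of $Y_k$ by $F_{\theta_k+\Delta_kU_k}$ changes the conditional means of $\psi$ and $R_k$ by $O(\Delta_k^3V_k)$. The first bound then follows from Assumption 3(i) and Taylor's formula for $\mathbb E_\theta[\psi(Y,q)]$. Here we use that its gradient is $H-\nabla\ell$, that $\mathbb EU_k=0$, and that $d\,\mathbb E[U_kU_k^\top]$ is the identity.

We now construct a potential, used only in the analysis. Fix $\lambda\in(0,1]$ and adapted weights $1\ge w_0\ge w_1\ge\dots>0$ such that $w_kb_k\le\bar b$ for a constant $\bar b$. Put

$$W_k=\min_{\theta\in\Theta,\ q\in\mathcal H}\Big\{J(\theta)+w_kG(\theta,q)+\frac{|\theta-\theta_k|^2+w_k\|q-q_k\|^2}{2\lambda}\Big\}-\min_\Theta J\ \ge0.\tag{9}$$

For fixed $\theta$, the minimizing $q$ solves $q+\lambda(F_\theta(q)-\iota)=q_k$ pointwise. The remaining function of $\theta$ is continuous. Hence a minimizer $(\hat\theta_k,\hat q_k)$ exists, and we select it measurably. Set

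$$u_k=\frac{\theta_k-\hat\theta_k}\lambda,\qquad v_k=\frac{q_k-\hat q_k}\lambda,\qquad g_k^2=|u_k|^2+\|v_k\|^2,$$

$$\beta_k=\Delta_k^\nu+\Delta_k^2V_k+\frac1{M(k)},\qquad\gamma_k=\varepsilon_k\beta_k^2+\varepsilon_k^2\big(\mathbb E_k|D_k|^2+b_k\big),$$

$$\kappa(w)^2=(1-w)^2\int\Lambda^2\,d\mu^++(1+w)^2\int\Lambda^2\,d\mu^-.$$

**Lemma 2** Under Assumptions 1–3, there is $C$, independent of $\lambda$ and of the gains $\varepsilon_k$, such that $r(\theta_k)\le Cg_k$ and

$$\mathbb E_kW_{k+1}\le W_k-\varepsilon_k\Big(|u_k|^2-\kappa(w_k)|u_k|\|v_k\|+w_kb_k\|v_k\|^2-C\lambda g_k^2\Big)+\frac C\lambda\gamma_k.\tag{10}$$

*Proof.* We drop the index from $\hat\theta,\hat q,u,v,w,g$. The optimality conditions in (9) are

$$v=F_{\hat\theta}(\hat q)-\iota,\qquad\big(\nabla J(\hat\theta)+w\nabla_\theta G(\hat\theta,\hat q)-u\big)\cdot(\theta-\hat\theta)\ge0\quad\text{for all }\theta\in\Theta.\tag{11}$$

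By (4), $|\nabla_\theta G(\hat\theta,\hat q)|\le\|\Lambda\|\|v\|$. The second condition says that $\hat\theta=\Pi_\Theta(\hat\theta-\nabla J-w\nabla_\theta G+u)$, so $r(\hat\theta)\le|u|+\|\Lambda\|\|v\|$. Since $r$ is Lipschitz, $r(\theta_k)\le Cg$.

The value $\hat q(\alpha)$ lies between $q_k(\alpha)$ and $Q_{\hat\theta}(\alpha)$, hence in $I$. Use $(\hat\theta,\hat q)$ as a candidate in $W_{k+1}$. Since $w_{k+1}\le w$, $G\ge0$, and projections are nonexpansive,

$$W_{k+1}\le W_k-\varepsilon_k\big(u\cdot D_k+wb_k\langle v,R_k\rangle\big)+\frac{\varepsilon_k^2}{2\lambda}\big(|D_k|^2+wb_k^2\|R_k\|^2\big).$$

We bound the two drift terms. By (5), (4) and the Cauchy–Schwarz inequality, at $(\hat\theta,\hat q)$ we have

$$|H-\nabla J-w\nabla_\theta G|\le(1-w)\int\Lambda|v|\,d\mu^++(1+w)\int\Lambda|v|\,d\mu^-\le\kappa(w)\|v\|.$$

Taking $\theta=\theta_k$ in (11) and using the Lipschitz continuity of $H$ therefore gives

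$$u\cdot H(\theta_k,q_k)\ge|u|^2-\kappa(w)|u|\|v\|-C\lambda g^2.$$

Next, $v$ has the sign of $q_k-\hat q$, and $F_{\theta_k}$ is nondecreasing. Hence

$$\langle v,F_{\theta_k}(q_k)-\iota\rangle\ge\langle v,F_{\theta_k}(\hat q)-\iota\rangle\ge\|v\|^2-C\lambda g^2.$$

By (8), passing from these two drifts to $\mathbb E_kD_k$ and $\mathbb E_kR_k$ costs at most $C\beta_kg\le C(\lambda g^2+\beta_k^2/\lambda)$. Together with $wb_k\le\bar b$ and $|R_k|\le1$, this proves (10). □

The discretization error $1/M(k)$ is never divided by $\Delta_k$. This is why the number of trackers can be chosen independently of the perturbation size. We use the schedule

$$\varepsilon_k=\frac{\varepsilon_0}{k+1},\qquad\Delta_k=\frac{\Delta_0}{(k+1)^p},\qquad0<p<\frac12,\qquad\sum_k\frac{\varepsilon_k}{M(k)^2}<\infty.\tag{12}$$

**Theorem 1** Let Assumptions 1–3 and (12) hold, and let $b_k=b>b^*$. Then a.s. $r(\theta_k)\to0$, and the limit points of $\theta_k$ form a connected set of stationary points. The iterates converge a.s. to a single stationary point if the stationary set is totally disconnected, and also in the scalar mean case $d=1$, $\mu=0$.

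*Proof.* Take $w_k=1$, so that $\kappa(w_k)=2\sqrt{b^*}$. The form $x^2-2\sqrt{b^*}xy+by^2$ is positive definite because $b>b^*$. For a small fixed $\lambda$, (10) becomes

$$\mathbb E_kW_{k+1}\le W_k-c\varepsilon_kg_k^2+C\gamma_k.\tag{13}$$

This holds for arbitrary gains, with $c$ independent of them. Under (12), $\sum_k\mathbb E\gamma_k<\infty$.

We use the theorem of Robbins and Siegmund (1971): if nonnegative adapted sequences satisfy $\mathbb E_kX_{k+1}\le X_k-X_k'+X_k''$ and $\sum X_k''<\infty$ a.s., then $\sum X_k'<\infty$ a.s. It yields

$$\sum_k\varepsilon_kg_k^2<\infty,\qquad\text{and hence}\qquad\sum_k\varepsilon_kr(\theta_k)^2<\infty\quad\text{a.s.}\tag{14}$$

The rest of the proof does not involve the gain ratio. For every $x\in\Theta$,

$$|\theta_{k+1}-x|^2\le|\theta_k-x|^2-2\varepsilon_k(\theta_k-x)\cdot D_k+\varepsilon_k^2|D_k|^2.$$

Put $\tilde D_k=D_k-H(\theta_k,q_k)$. By (8), (12) and the convergence of $L^2$-bounded martingales, the series $\sum\varepsilon_k\tilde D_k$, $\sum\varepsilon_k\theta_k\cdot\tilde D_k$ and $\sum\varepsilon_k^2|D_k|^2$ converge a.s. Since $H$ is bounded, summing with $x=\theta_n$ gives

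$$|\theta_j-\theta_n|^2\le C\sum_{k=n}^{j-1}\varepsilon_k+o(1)\qquad\text{as }n\to\infty,\text{ uniformly in }j>n.$$

Suppose that $r(\theta_n)\ge2\tau>0$ infinitely often. Each sufficiently late such $n$ starts a stretch on which $r\ge\tau$ and whose gains sum to at least a fixed positive number. This contradicts (14), so $r(\theta_k)\to0$. The limit set is connected because $\Theta$ is compact and $\theta_{k+1}-\theta_k\to0$.

Finally, let $d=1$ and $\mu=0$, so that $H=J'$. Suppose that the limit set is a nondegenerate interval, and choose $[x-2\tau,x+2\tau]$ in its interior. There $J'=0$, so $D_k=\tilde D_k$. Since $\sum\varepsilon_k\tilde D_k$ converges, the iterate never leaves this subinterval after a sufficiently late visit to $[x-\tau,x+\tau]$. This is a contradiction. □

### 3.2 Self-Tuning Gain Ratio

For a black-box system, $\Lambda$ may be unknown. We then raise the ratio according to the accumulated squared tracking error, as in high-gain adaptive control (Willems and Byrnes 1984). We estimate this error from products of successive innovations, an idea related to Kesten (1958). Let $b_0=1$, $T_0=0$, and

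$$T_n=\sum_{k<n}\varepsilon_k\langle R_{k+1},R_k\rangle,\qquad b_k=1+\max_{0\le n<k}T_n.\tag{15}$$

This needs no additional observations.

**Theorem 2** Let Assumptions 1–3 and (12) hold, and let $F_\theta(y)$ be Lipschitz in $y$, uniformly in $\theta$. With the rule (15), the ratio $b_k$ converges a.s. to a finite limit, and all conclusions of Theorem 1 hold.

*Proof.* Since $|R_k|\le1$, we have $b_k\le C\log(k+2)$, so $\sum\mathbb E\gamma_k<\infty$. We first show that $T_n-\sum_{k<n}\varepsilon_k\|\bar R_k\|^2$ converges a.s. Write

$$\langle R_{k+1},R_k\rangle-\|\bar R_k\|^2=\langle R_{k+1}-\bar R_{k+1},R_k\rangle+\langle\bar R_k,R_k-\bar R_k\rangle+\langle\bar R_{k+1}-\bar R_k,R_k\rangle.$$

Each of the first two terms is a bounded martingale difference plus a bias that is a.s. summable against $\varepsilon_k$, by (8). The third is bounded in absolute value by

$$C\varepsilon_k(|D_k|+b_k)+\int|a_{k+1}-a_k|\,d|\mu|.$$

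This is also summable against $\varepsilon_k$, since bisection gives $\sum_k|a_{k+1}(\alpha)-a_k(\alpha)|\le1$. The claimed convergence follows.

Put $\bar b=\|\Lambda\|^2+1$ and $\chi_k=\mathbf 1\{b_k<\bar b\}$. Either $\chi_k=0$ eventually, or $T_n$ is bounded above. In both cases, $\sum\varepsilon_k\chi_k\|\bar R_k\|^2<\infty$ a.s.

Apply Lemma 2 with $w_k=\min(1,\bar b/b_k)$. Since $\kappa(w_k)\le2\|\Lambda\|$ and $w_kb_k\ge\bar b(1-\chi_k)$, the first three terms in the bracket of (10) sum to at least $cg_k^2-\bar b\chi_k\|v_k\|^2$. By (11) and the Lipschitz continuity of $F$,

$$\|v_k-\bar R_k\|\le C\big(\lambda g_k+1/M(k)\big).\tag{16}$$

For a small fixed $\lambda$, we obtain

$$\mathbb E_kW_{k+1}\le W_k-c\varepsilon_kg_k^2+C\gamma_k+C\varepsilon_k\chi_k\|\bar R_k\|^2.$$

The Robbins–Siegmund theorem gives (14), and thus the conclusions of Theorem 1. By (14) and (16), $\sum\varepsilon_k\|\bar R_k\|^2<\infty$. Hence $T_n$ converges, and the nondecreasing sequence $b_k$ is bounded. □

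### 3.3 Convergence Rates

The rates below count iterations. Under geometric mixing, iteration $k$ takes $O(\log^2k)$ transitions.

**Assumption 4** The function $J$ is strongly convex on $\Theta$, with minimizer $\theta^*$. The Hessians in $\theta$ of $\mathbb E_\theta[Y]$ and $S(\theta,y)$, and the gradient $\nabla_\theta F_\theta(y)$, are Lipschitz on $\Theta^+$, uniformly in $y$. There is $f_0>0$ such that $|F_\theta(y)-\alpha|\ge f_0|y-Q_\theta(\alpha)|$ for all $\theta\in\Theta$, $y\in I$ and $|\mu|$-a.e. $\alpha$.

The last condition holds if the densities are at least $f_0$ on $I$.

**Theorem 3** Let Assumptions 1–3 hold, let $b_k=b>b^*$, and let $\Delta_k=\Delta_0(k+1)^{-1/6}$.

(a) If $\varepsilon_k=\varepsilon_0(k+1)^{-2/3}$ and $M(k)\ge(k+1)^{1/6}$, then $\min_{k\le n}\mathbb E[r(\theta_k)^2]=O(n^{-1/3}\log n)$.

(b) If Assumption 4 holds, $M(k)\ge(k+1)^{1/3}$, and $\varepsilon_k=\varepsilon_0/(k+1)$ with $\varepsilon_0$ sufficiently large, then $\mathbb E|\theta_k-\theta^*|^2=O(k^{-2/3})$.

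*Proof.* In (a), $\mathbb E\gamma_k=O(1/k)$. Summing (13) gives $\sum_{k\le n}\varepsilon_k\mathbb E[r(\theta_k)^2]=O(\log n)$, while $\sum_{k\le n}\varepsilon_k\ge cn^{1/3}$.

In (b), the odd moments of $U_k$ vanish, so one more Taylor term gives (8) with $\nu=2$. Thus $\mathbb E\gamma_k=O(k^{-5/3})$. Strong convexity and (11) with $\theta=\theta^*$ give

$$J(\hat\theta_k)-J(\theta^*)\le Cg_k|\hat\theta_k-\theta^*|-c|\hat\theta_k-\theta^*|^2\le Cg_k^2.$$

By (3), $G(\hat\theta_k,\hat q_k)\le\|v_k\|^2/f_0$. Hence $W_k\le Cg_k^2$, and (13) yields

$$\mathbb EW_{k+1}\le\Big(1-\frac{c\varepsilon_0}{k+1}\Big)\mathbb EW_k+O(k^{-5/3}),$$

with $c$ independent of $\varepsilon_0$. If $c\varepsilon_0>2/3$, induction gives $\mathbb EW_k=O(k^{-2/3})$. Finally, strong convexity and (9) imply $|\theta_k-\theta^*|^2\le CW_k$. □

Up to logarithms, part (a) matches the dependence on accuracy that Liu et al. (2026) obtain for smooth mean objectives with independent outputs. The exponent in part (b) is the classical optimal one for noisy function values under third-order smoothness (Polyak and Tsybakov 1990).

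## 4 COUNTEREXAMPLES

We present two examples. The first shows that $b^*$ cannot be lowered, and the second shows that qualitative ergodicity is insufficient.

### 4.1 Small Gain Ratio Example

**Theorem 4** Fix a spectrum as in (1), a constant $\Lambda>0$, a ratio $0<b<\Lambda^2\mu^-(0,1)$, and a schedule (12). There is a problem satisfying Assumptions 1–4, with $d=1$, $\ell=0$, $I=[0,1]$, independent outputs and $\Lambda$-Lipschitz quantiles, on which (6)–(7) with $b_k=b$ fails with positive probability to converge to the unique stationary point.

*Proof. Step 1: the system.* Fix a smooth compactly supported $\varphi$ on $(0,1)$ with $\int\varphi\sigma=1$. We need a smooth compactly supported $s$ such that

$$\max|s|<\Lambda,\qquad\int_0^1s(\alpha)\sigma(\alpha)\,d\alpha=0,\qquad m:=-\int s^2\,d\mu>b.$$

Since $\mu^+$ and $\mu^-$ are mutually singular, some such function $s_0$ has the first and third properties. The integral $\int s_0(\alpha)\operatorname{sign}(\alpha-z)\sigma(\alpha)\,d\alpha$ is continuous in $z$ and takes opposite values at $0$ and $1$. It is therefore arbitrarily small at points $z$ that are not atoms of $|\mu|$. Smoothing the sign change near such a point and subtracting a small multiple of $\varphi$ gives $s$.

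Put $A=(m-b)/2$ and $\Theta=[-\delta,\delta]$. Let the outputs be drawn independently with quantile function

$$Q_\theta(\alpha)=\alpha+\theta s(\alpha)+\tfrac12A\theta^2\varphi(\alpha),\qquad|\theta|\le2\delta.$$

To cover all real $\theta$, replace $\theta$ on the right by a smooth 1-Lipschitz function that is bounded by $3\delta$ and equals $\theta$ on $[-2\delta,2\delta]$. For small $\delta$, we have $\partial_\alpha Q\in[1/2,2]$ and $|\partial_\theta Q|\le\Lambda$, and the support is $[0,1]$. Also $J(\theta)=J(0)+A\theta^2/2$ on $\Theta$. Thus Assumptions 1–4 hold. Below, constants do not depend on $\delta$, which is fixed sufficiently small, and $o(1)$ denotes deterministic null sequences.

*Step 2: the drift.* For $y\in[0,1]$ and $|\theta|\le2\delta$,

$$F_\theta(y)-\alpha=(y-\alpha)-\theta s(\alpha)+O\big(\theta^2+(y-\alpha)^2\big).$$

The two sides of the last display in the proof of Lemma 1 touch at $\theta$, so their derivatives agree:

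$$\partial_\theta G_\alpha(\theta,y)=-\int_\alpha^{F_\theta(y)}\partial_\theta Q_\theta(z)\,dz=-s(\alpha)(F_\theta(y)-\alpha)+O\big(\theta^2+(y-\alpha)^2\big).$$

Let $e_k=q_k-\iota$ and $Z_k=(\theta_k,\int se_k\,d\mu)^\top$. For large $k$, the projection in (7) is inactive when $|\theta_k|\le\delta/2$, because $|D_k|\le C/\Delta_k$. On the support of $s$, the projection in (6) acts only where $|e_k|$ exceeds a positive constant, so it changes $Z_{k+1}$ by $O(\varepsilon_k\|e_k\|^2)$. Hence, by (5) and (8), for large $k$ and $|\theta_k|\le\delta/2$,

$$\mathbb E_k[Z_{k+1}-Z_k]=\varepsilon_k\big(BZ_k+O(\theta_k^2+\|e_k\|^2)+o(1)\big),\qquad B=\begin{pmatrix}m-A&1\\-bm&-b\end{pmatrix}.\tag{17}$$

The matrix $B$ has trace $A>0$ and determinant $bA>0$, so both eigenvalues have positive real part. There is thus a positive definite $P$ such that $PB+B^\top P$ is the identity. Put $N(Z)=Z^\top PZ$. Choose $c_0>0$, independent of $\delta$, such that $N(Z_k)\le2c_0\delta^2$ implies $|\theta_k|<\delta/2$.

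Since $F_0(y)=y$ on $I$, we also have $\mathbb E[R_k\mid\mathcal F_k,U_k]=e_k+O(|\theta_k|)+o(1)$. Expanding $\|e_{k+1}\|^2\le\|e_k-b\varepsilon_kR_k\|^2$ gives

$$\|e_{k+1}\|^2\le(1-b\varepsilon_k)\|e_k\|^2+C\varepsilon_k(\theta_k^2+o(1))+\varepsilon_k\zeta_k,\tag{18}$$

where $\zeta_k$ is bounded and has mean zero given $\mathcal F_k$ and $U_k$.

*Step 3: leaving the stationary point.* Let $\mathbb P_n$ be the law conditioned on $U_n=\dots=U_{2n-1}=-1$, an event of positive probability. Under $\mathbb P_n$, consider the martingale parts of $\sum\varepsilon_k\zeta_k$, $\sum\varepsilon_kD_k$ and $N(Z_k)$, starting at time $\lfloor\sqrt n\rfloor$. Their increments are $O(\varepsilon_k/\Delta_k)$, which is square summable. By Doob's inequality, for large $n$ all three have oscillation at most $\delta^3$ with $\mathbb P_n$-probability at least $1/2$. We work on this event.

Subtract the martingale from $\|e_k\|^2$ and call the result $X_k$. By (18), $X_{k+1}\le(1-b\varepsilon_k)X_k+C\varepsilon_k\delta^2$. The sum of the gains between $\sqrt n$ and $n$ tends to infinity, so for large $n$ we have $\|e_k\|\le C\delta$ for all $k\ge n$.

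Since $\psi(y,\iota)=\int_0^y\sigma$, the conditional mean of $\psi(Y_k,q_k)$ is then $\int(1-\alpha)\sigma(\alpha)\,d\alpha+O(\delta)\ge c$. For $n\le k<2n$, the step $-\varepsilon_kD_k$ therefore has conditional mean at least $c\varepsilon_k/\Delta_k$. The sum of these means tends to infinity with $n$, so $\theta_k$ reaches $\delta$ by time $2n$. Between its last visit to $\delta$ and time $2n$, projection can only raise it. Hence $\theta_{2n}\ge\delta-\delta^3$, and $N(Z_{2n})>2c_0\delta^2$.

*Step 4: no return.* Let $k\ge2n$ and $c_0\delta^2\le N(Z_k)\le2c_0\delta^2$. Then $|Z_k|\ge c\delta$, and (17) and the convexity of $N$ give

$$\mathbb E_kN(Z_{k+1})-N(Z_k)\ge\varepsilon_k\big(|Z_k|^2-C\delta^2|Z_k|\big)\ge0.$$

For large $n$, a single step changes $N$ by at most $\delta^3$. After entering this range from above, $N(Z_k)$ therefore stays at least $2c_0\delta^2-2\delta^3>c_0\delta^2$. So $Z_k\not\to0$.

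On the other hand, $\sum\varepsilon_k\zeta_k$ converges a.s. By (18), $\theta_k\to0$ would imply $\|e_k\|\to0$, and hence $Z_k\to0$. Thus $\theta_k\not\to0$ with positive probability. □

### 4.2 Slow Mixing Example

**Proposition 1** Let $\Theta=[-1,1]$ and $J(\theta)=\mathbb E_\theta[Y]$. Consider any rule that chooses the parameter $\vartheta_t$ of transition $t$ from earlier outputs and independent randomization. There is a chain for which $\vartheta_t$ fails with positive probability to approach the stationary set, although:

- the state space is compact, and the kernel is jointly continuous in the state and the parameter;
- each fixed $\theta$ has a unique stationary law, and output averages converge a.s. to $J(\theta)$;
- output densities lie in $[1/2,3/2]$ on $[0,1]$, and $J$ is a polynomial on $\Theta$.

*Proof.* Parameters outside $\Theta$ are clipped to $\Theta$. We use the densities $1+z(2y-1)$ on $[0,1]$, with mean $1/2+z/6$. The first system has independent outputs with $z=\theta^2/4$. If the rule fails on it, we are done. Otherwise $\vartheta_t\to0$ a.s. By Egorov's theorem, there are deterministic $\delta_t\to0$ in $(0,1]$ such that $|\vartheta_t|\le\delta_t$ for all $t$ with probability at least $1/2$.

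The state of the second system consists of the last output and a clock $x\in\{1,1/2,1/3,\dots\}\cup\{0\}$. The clock starts at $1$ and moves from $x$ to $x/(1+x)$. Let $\pi_t$ be the projection onto $[-\delta_t,\delta_t]$, and draw the next output with

$$z=\frac{\theta-\pi_t\theta+(\pi_t\theta)^2}4\ \text{ at }x=1/t,\qquad z=\frac\theta4\ \text{ at }x=0.$$

Since $\delta_t\to0$, the first expression converges to the second uniformly in $\theta$. All listed properties follow, with $J(\theta)=1/2+\theta/24$. The two systems generate outputs identically as long as $|\vartheta_t|\le\delta_t$. So on the second system, with probability at least $1/2$, $\vartheta_t$ converges to the nonstationary point $0$. □

Both systems satisfy Assumptions 1–3 of JHP, and the proof is unchanged for two copies run side by side. Hence, if their trackers are fed by observations of the running system at $\theta_k$ and $\theta_k-\Delta_k$, their Theorem 4 needs a further hypothesis.

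## 5 CONCLUSIONS

For smooth systems with a known mixing rate and $\Lambda$-Lipschitz quantiles, the critical gain ratio of the recursion (6)–(7) is $\Lambda^2$ times the downward variation of the spectrum. Coherent risk measures with bounded spectra can therefore be optimized with any ratio, including equal gains. For other spectra of bounded variation, a finite ratio suffices, and it can be learned when the densities are bounded. The boundary case $b=b^*>0$ and distortions outside (1), such as Value-at-Risk, remain open.
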